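# What an Unaware Agent Can Learn to Guarantee in Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is unaware of some variables of a factored Markov decision process sees a process that need be neither Markov nor factored, and finding its best policy can take exponentially many episodes. We identify a goal that it can reach quickly. A *local claim* bounds the probability of one variable's next value, given an action and at most $d$ current values. For finite-horizon problems with Boolean variables, we give an agent that competes with the exact maximin value of any set of claims that hold conditionally on everything else it observes. It is not told which claims these are. Its regret over $T$ episodes is $\tilde O(\sqrt T)$ and, for fixed $d$, polynomial in the horizon and in the number of variables and actions it has discovered. The bound depends neither on the hidden variables nor on the timing of discoveries. We also prove two exponential lower bounds: one for the usual, product-form maximin value, and one for problems with synchronic arcs. Our results concern sample complexity, not running time.

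## 1 Introduction

Factored Markov decision processes (FMDPs) describe a large decision problem through small local mechanisms, and can be learned from polynomially many trials even when their structure is unknown (Strehl et al., 2007; Rosenberg and Mansour, 2021). These guarantees require the learner to observe every variable. Innes and Lascarides (2019) drop that requirement. Their agent starts out unaware of some variables and actions, discovers them with an expert's help, and cannot recover a new variable's past values. Their convergence theorem is asymptotic and assumes an infallible expert. It leaves open what an agent can achieve *while it is still unaware*, which in a large domain may be always.

Consider a treatment whose success depends on genes that nobody has identified. A clinician cannot learn its true transition probabilities. She may still be able to rely on the fact that it clears a fever with probability at least $0.7$, whatever the genes are, and she may chain such facts into a good plan. But she does not know which apparent facts are reliable. When a long plan fails, she must decide which to give up.

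Existing methods do not solve this problem at scale. FMDP learners assume that next values are independent given the observed state, and a hidden common cause breaks that assumption. Learners for robust MDPs tolerate hidden influences, but their regret is polynomial in the number of states, hence exponential in the number of variables (Tian et al., 2021; Appel and Kosoy, 2025). Treating the task as a partially observable MDP does not help either. If a hidden variable records whether the actions so far spell a password, finding the best policy takes exponentially many episodes (see Krishnamurthy et al., 2016).

We make three contributions. First, we define the *secured value* of a set of local claims, which is exactly the return those claims guarantee (Section 2). Second, we show that it can be learned with polynomial, $\sqrt T$ regret at every stage of awareness, without restarting after a discovery (Section 3). The key step is an inequality that charges any shortfall in return to individual claims, with coefficients at most one. A finite-time guarantee for a fallible expert follows. Third, we show that the more familiar maximin value, in which nature must choose product distributions, takes exponentially many episodes to learn. This is so even though the true transitions *are* products. We also show that synchronic arcs into irrelevant variables can make learning exponentially hard (Section 4).

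## 2 The Learning Task

We first describe the interaction, and then what an unaware agent can rely on. Proofs appear in the technical supplement.

### 2.1 Episodic FMDPs with Unawareness

The true problem has finite sets $\mathcal X^+$ of Boolean variables and $A^+$ of actions. We write $s[U]$ for the projection of a state $s$ onto $U\subseteq\mathcal X^+$. Like Innes and Lascarides, we assume that there are no *synchronic arcs*:

$$P(s'\mid s,a)=\prod_{X\in\mathcal X^+}P(s'[X]\mid s,a). \tag{1}$$

A variable may have any number of parents.

There are $T\ge2$ episodes of $H$ steps each. Start states are arbitrary and may depend on earlier episodes. A distinguished variable $Y$ carries the reward, and the return of an episode is

$$G=\sum_{h=1}^H\omega_h\,s_h[Y],$$

where the known weights $\omega_h\ge0$ sum to at most one. This covers normalised discounting. It also covers rewards $\mathcal R(s)\in[0,1]$, since the agent can generate the next value of $Y$ by tossing a coin of that bias. We write $V_\pi$ for the expected return of a policy $\pi$, and $\pi_+$ for an optimal policy that sees the full state.

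In episode $t$ the agent is aware of variables $\mathcal X^t\ni Y$ and actions $A^t\neq\emptyset$. It observes only $x_h=s_h[\mathcal X^t]$ and can perform only actions in $A^t$. Both sets may grow between episodes, by any process that depends on the past. Earlier values of a newly discovered variable are never revealed.

Let $n$ and $n_A$ be fixed upper bounds on $|\mathcal X^T|$ and $|A^T|$. The agent knows $T$ and $H$, but not $n$, $n_A$ or $|\mathcal X^+|$.

### 2.2 Local Claims

A *literal* $\ell$ is a test $X=1$ or $X=0$. Its truth value in $x$ is $\ell(x)\in\{0,1\}$, and its negation is $\bar\ell$. Fix a depth $d$. A *context* is a conjunction of at most $d$ literals on distinct variables. A *slot* is a triple $j=(c,a,\ell)$ of a context, an action and a literal. The agent can express $N_t$ slots in episode $t$, where

$$N_t\le N:=2n\,n_A\,(2n+1)^d .$$

A *claim* is a slot with a threshold $\tau\in[0,1]$. It says that doing $a$ in context $c$ makes $\ell$ true next with probability at least $\tau$. It can be read in two ways.

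**Definition 1 (True and holding claims).** A claim is *true* if $P(\ell\mid s,a)\ge\tau$ for every full state $s$ satisfying $c$. It *holds* in episode $t$ if, whenever $a$ is done in context $c$, the next state satisfies $\ell$ with probability at least $\tau$, conditionally on the agent's entire history and on the next values of the other variables in $\mathcal X^t$.

Every leaf of a conditional probability tree at depth at most $d$ gives two true claims, one for each literal. So does every internal node at such a depth, using the extreme probabilities below it. The tests below that node may involve variables the agent has never heard of.

**Lemma 1.** *Under (1), a true claim holds in every episode in which the agent can express it.*

In the terminology of Innes and Lascarides, true claims are monotonic knowledge, while claims that merely hold are defeasible. For example, a variable that copies a fresh hidden coin looks fair until the agent discovers the coin. Our main theorem covers both kinds.

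A *theory* $\theta$ assigns a threshold $\theta_j$ to every slot. Its *size* is the number of nonzero thresholds, and $\theta|_t$ is its restriction to the slots expressible in episode $t$. A theory is true, or holds, if all its claims do. It imposes the bounds

$$\tau_\ell(x,a)=\max\{\theta_{(c,a,\ell)}: x\text{ satisfies }c\}. \tag{2}$$

It is *consistent* if $\tau_\ell+\tau_{\bar\ell}\le1$ everywhere. True theories are consistent.

### 2.3 The Secured Value

Fix the agent's awareness. Let $\mathcal Q(\tau)$ be the set of distributions $q$ on $\{0,1\}^{\mathcal X^t}$ such that, for every literal $\ell$,

$$q(\ell\mid\text{all other variables})\ge\tau_\ell$$

wherever the conditional probability is defined. In the theory of imprecise probability, this is the independent natural extension under *epistemic independence* (Walley, 1991; de Cooman et al., 2011).

**Definition 2 (Secured value).** For a consistent theory $\theta$, let $V_H=0$ and

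$$V_h(x)=\max_{a\in A^t}\ \min_{q\in\mathcal Q(\tau(x,a))}\ \mathbb E_{x'\sim q}\big[\omega_{h+1}x'[Y]+V_{h+1}(x')\big]. \tag{3}$$

The *secured value* of $\theta$ is $V^\theta=V_0$.

This is exactly what an agent could guarantee if it were told that $\theta$ holds.

**Lemma 2.** *Fix the awareness and a consistent theory $\theta$. If $\theta$ holds, the maximising policy in (3) has expected return at least $V^\theta(x_0)$. Conversely, there is an FMDP satisfying (1) in which $\theta$ holds and no agent with this awareness has a larger expected return.*

The secured value also approaches the optimal value as awareness grows. Suppose that the nonzero claims of a true theory $\theta$ mention only variables in $U\ni Y$. Define its *gap* along a policy $\pi$, which may see the full state, by

$$\mathrm{Gap}(\theta,\pi,s_0)=\mathbb E_\pi\sum_{h=0}^{H-1}\sum_{X\in U}\big(1-\tau_{X=1}(s_h,a_h)-\tau_{X=0}(s_h,a_h)\big).$$

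**Lemma 3.** *For a true theory $\theta$, the value $V^{\theta|_t}(s_0[\mathcal X^t])$ never decreases as awareness grows. Once the agent is aware of $U$ and of the actions used by $\theta$ and $\pi$, this value is at least $V_\pi(s_0)-\mathrm{Gap}(\theta,\pi,s_0)$.*

For instance, suppose that along the trajectories of $\pi_+$, the tree of each variable in $U$ reaches a leaf after at most $d$ tests on $U$. Then those leaves form a theory of gap zero. Nothing is required away from these trajectories.

## 3 Learning Despite Unawareness

The agent does not know which claims hold. It needs to trace a disappointing episode back to particular claims, and to keep what it has learned when its vocabulary grows.

### 3.1 Assigning Blame

Hidden variables can correlate the observed variables in arbitrarily complex ways. So we must rule out that a distribution is far from $\mathcal Q(\tau)$ while violating each claim only imperceptibly. Measure the violation for a literal $\ell$ by

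$$e_\ell(q)=\mathbb E_q\big[(\tau_\ell-q(\ell\mid\text{all other variables}))_+\big].$$

A *stake* on $\ell$ is a function $w_\ell:\{0,1\}^{\mathcal X^t}\to[0,1]$ that does not depend on the variable of $\ell$.

**Lemma 4.** *Suppose that $\tau_\ell+\tau_{\bar\ell}\le1$ for all $\ell$. Every distribution $q$ is within total variation distance $\sum_\ell e_\ell(q)$ of $\mathcal Q(\tau)$. Consequently, for every $f$ with values in $[0,1]$,*

$$\min_{q\in\mathcal Q(\tau)}\mathbb E_qf=\max_{\text{stakes }w}\ \min_{x'}\Big[f(x')+\sum_\ell w_\ell(x')\big(\tau_\ell-\ell(x')\big)\Big]. \tag{4}$$

With unbounded stakes, (4) is the standard dual formula for the independent natural extension. The point of the lemma is that stakes of at most one suffice, although the linear program has exponentially many constraints.

The right side of (4) is defined for inconsistent theories too. We extend $V^\theta$ to all theories by using it in place of the minimum in (3) and capping each $V_h$ at one. This changes nothing for consistent theories, for which $V_h\le\sum_{k>h}\omega_k$. Backward induction in this form shows that $V^\theta$ lies in $[0,1]$ and is nondecreasing in $\theta$. It also shows that lowering each threshold by at most $\varepsilon$ lowers $V^\theta$ by at most

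$$\varepsilon H\min\{2n,\ \text{size of }\theta\}. \tag{5}$$

To *follow* $\theta$, the agent takes at each step a maximising action and maximising stakes. For each literal $\ell$, it charges

$$w_\ell(x_{h+1})\big(\tau_\ell(x_h,a_h)-\ell(x_{h+1})\big)$$

to the first slot attaining the maximum in (2). Let $Z_j$ be the total charge to slot $j$ during the episode. By the choice of stakes, $V_h(x_h)$ is at most $\omega_{h+1}x_{h+1}[Y]+V_{h+1}(x_{h+1})$ plus that step's charges. Summing over steps gives, on every trajectory,

$$V^\theta(x_0)-G\le\sum_jZ_j,\qquad |Z_j|\le H,\qquad\sum_j|Z_j|\le2|\mathcal X^t|H. \tag{6}$$

A stake ignores the variable it is placed on, so Definition 1 gives

$$\mathbb E[Z_j\mid\text{history up to the choice of }\theta]\le0\quad\text{if the claim }(j,\theta_j)\text{ holds.} \tag{7}$$

Thus every shortfall is charged to some claims, and a claim that holds is never blamed on average.

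### 3.2 Conserving Information Across Discoveries

The agent keeps a distribution $\nu$ over theories with thresholds in $\{0,1/T,\dots,1\}$. Under the prior $\nu^0$, slots are independent. The $i$th slot to become expressible has threshold zero with probability $1-(i+1)^{-2}$, and otherwise has a uniformly chosen nonzero threshold.

In episode $t$ the agent draws a theory $\hat\theta$ from its current distribution $\nu_t$ and follows it. A charge against the claim $(j,\hat\theta_j)$ counts against every theory that makes this claim or a stronger one. With $F_j=\nu_t\{\theta:\theta_j\ge\hat\theta_j\}$, each theory receives the score

$$g_t(\theta)=V^\theta(x_{t,0})-\sum_j\frac{\mathbf 1[\theta_j\ge\hat\theta_j]}{F_j+\xi_t}\,Z_j. \tag{8}$$

Here $x_{t,0}$ is the observed start state. Writing $n_t=|\mathcal X^t|$, we set

$$\eta_t=\frac1{2H\sqrt{n_tN_tT}},\qquad\xi_t=4n_tH\eta_t .$$

**Algorithm 1: Learning the secured value.** Start with no slots. For $t=1,\dots,T$:

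1. Extend $\nu$ to the newly expressible slots by $\nu_t(\theta_{\rm old},\theta_{\rm new})=\nu(\theta_{\rm old})\,\nu^0(\theta_{\rm new})$.
2. Draw $\hat\theta\sim\nu_t$, follow it for one episode, and record the charges.
3. Set $\tilde\nu_t(\theta)\propto\nu_t(\theta)\exp(\eta_tg_t(\theta))$.
4. Set $\nu=(1-1/T)\,\tilde\nu_t+\nu^0/T$, and discard the episode's data.

Step 1 is the reverse-Bayesian update (Karni and Vierø, 2013) that Innes and Lascarides apply to parent sets: old hypotheses keep their relative weights. Here the weights come from charges rather than likelihoods, and no past value of a new variable is ever needed.

Call an interval of episodes $I$ *predictable* if the agent's history at the start of episode $t$ determines whether $t\in I$. Fixed intervals are predictable, and so are the periods between discoveries.

**Theorem 1.** *Let $\theta^*$ be a fixed consistent theory and $I$ a predictable interval. Suppose that, almost surely, $\theta^*|_t$ holds in every episode $t\in I$ and $\theta^*|_T$ has size at most $R$, where $R\ge1$. Then Algorithm 1 satisfies*

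$$\mathbb E\sum_{t\in I}\Big(V^{\theta^*|_t}(x_{t,0})-G_t\Big)=O\Big(RH\sqrt{nNT}\,\ln(NT)\Big),$$

*with an absolute constant.*

The algorithm knows none of $\theta^*$, $I$ and $R$. By Lemma 1, we may always take $\theta^*$ to be the strongest true theory and $R=N$. The theorem therefore applies to every FMDP of Section 2.1, however strongly the hidden variables act.

The benchmark incorporates each discovery as soon as it is made. Even so, the bound is the one we would get if the final vocabulary had been available from the start. The order $\sqrt T$ cannot be improved, since two-armed bandits are a special case (Auer et al., 2002).

### 3.3 Planning Once per Episode

Algorithm 1 evaluates exponentially many theories. At the cost of a slower rate, the agent can keep a single theory and weaken each claim when its charges mount up. Let $W_j$ be the total stake placed on slot $j$ during an episode.

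**Algorithm 2: Weakening one theory.** Fix $\delta\in(0,1)$ and $\varepsilon$ with $1/\varepsilon$ a positive integer. When the $i$th slot $j$ becomes expressible, give it threshold $\theta_j=1$, debt $D_j=0$ and limit $\Lambda_j=\ln(2i^2T/\delta)/(8\varepsilon)$. In each episode:

1. Follow $\theta$.
2. For each slot, set $D_j\leftarrow\max\{0,\ D_j+Z_j-\varepsilon W_j\}$.
3. Wherever $D_j>\Lambda_j$, lower $\theta_j$ by $\varepsilon$ and reset $D_j$ to zero.

**Theorem 2.** *Under (1), with probability at least $1-\delta$, Algorithm 2 satisfies the following for every true theory $\theta^*$ and every interval $I$:*

$$\sum_{t\in I}\Big(V^{\theta^*|_t}(x_{t,0})-G_t\Big)\le4nH\varepsilon|I|+N\Big(1+\frac1\varepsilon\Big)\Big(H+\frac{\ln(2N^2T/\delta)}{8\varepsilon}\Big).$$

Taking $\varepsilon\approx T^{-1/3}$ gives regret of order $T^{2/3}$, up to logarithms. For fixed $d$, each episode takes polynomial time apart from solving one planning problem for the actions and stakes. We do not claim that this planning problem can be solved efficiently.

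### 3.4 Fallible Expert Guidance

Theorem 1 places no conditions on how awareness grows, so it also covers a fallible expert, a case that Innes and Lascarides leave open. We adapt their tolerance rule, but let the expert volunteer names instead of waiting for conflicts in its advice.

The expert speaks after an episode if at least $\mu\ge1$ episodes have passed since it last spoke and the average of $V_{\pi_+}(s_{t,0})-G_t$ over them exceeds $\beta\ge0$. It names one variable or action each time, and speaks at most $m$ times.

**Corollary 1.** *Assume (1). Let $\theta$ be a true theory on variables $U\ni Y$, of size at most $R$ with $R\ge1$, whose gap along $\pi_+$ is at most $\alpha$ from every start state. Let $k$ count the variables in $U$ and the actions used by $\theta$ or $\pi_+$. Suppose that, while any of these is unknown to the agent, each utterance names a missing one with conditional probability at least $p>0$. Other utterances may name anything. If $m\ge(2k+8\ln T)/p$, then Algorithm 1 satisfies*

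$$\frac1T\,\mathbb E\sum_{t=1}^T\big(V_{\pi_+}(s_{t,0})-G_t\big)\le\max\{\alpha,\beta\}+\frac{m\mu+1}T+O\Big(RH\sqrt{\frac{nN}T}\,\ln(NT)\Big),$$

*where $n=|\mathcal X^1|+m$ and $n_A=|A^1|+m$.*

The expert may be unhelpful most of the time, and the agent need never become fully aware. Variables that remain hidden enter the bound only through $\alpha$.

## 4 Limits and Lower Bounds

We now test two choices made above: the definition of the secured value, and the absence of synchronic arcs.

### 4.1 The Product Value

If $\theta$ is true, then given the full state the next observation has a *product* distribution in $\mathcal Q(\tau)$. This suggests restricting the minimum in (3) to products. Call the result the *product value* $\bar V^\theta\ge V^\theta$. It corresponds to strong independence, and it is the usual objective for FMDPs with imprecise probabilities (Delgado et al., 2011).

An agent that is told a true theory can guarantee its product value. An agent that has to learn cannot.

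**Theorem 3.** *For every $m\ge2$ there is a family of FMDPs satisfying (1), with two actions, $O(m)$ variables, horizon $O(m)$ and a common, fixed awareness. Each member has a true theory $\theta$ of depth 3 and size $O(m)$ that the agent can express. For every agent and every $T\le e^{m/8}/1000$, some member has*

$$\mathbb E\sum_{t=1}^T\big(\bar V^\theta(x_{t,0})-G_t\big)\ge T/20 .$$

The obstacle is blame. In this family, the agent's observations show that its plan relies on false claims, but give no indication of which. A distribution outside $\mathcal Q(\tau)$, in contrast, always violates a particular claim. Theorems 1 and 3 thus separate epistemic from strong independence exponentially in sample complexity.

### 4.2 Synchronic Arcs

Assumption (1) is what makes true claims hold. It cannot be dropped from Corollary 1, even for variables that have no influence on the reward.

**Theorem 4.** *For every $m\ge2$ there is a family of fully observed FMDPs with two actions, $O(m^2)$ variables and horizon $O(m)$, with the following properties. Each member has a set $U\ni Y$ whose variables have no synchronic parents and have conditional probability trees of depth at most 5 that test only $U$. Synchronic arcs lead only into variables outside $U$. For every agent and every $T\le2^{m-2}$, some member has*

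$$\mathbb E\sum_{t=1}^T\big(V_{\pi_+}(s_{t,0})-G_t\big)\ge T/4 .$$

An agent aware of exactly $U$ has polynomial regret here, by Theorem 1 and Lemma 3. So with synchronic arcs, an expert that names irrelevant variables alongside the relevant ones can make learning exponentially harder.

## 5 Related Work

Halpern et al. (2010) introduce MDPs with unawareness and study the discovery of actions in unfactored state spaces. Innes and Lascarides (2019) introduce the factored setting used here, and show experimentally that conserving beliefs speeds up learning. We bound regret during the period of unawareness, for an agent that conserves its weights by the same kind of rule.

Regret bounds for fully observed FMDPs are known with given structure (Osband and Van Roy, 2014) and with unknown structure (Rosenberg and Mansour, 2021). Guo and Brunskill (2017) and Efroni et al. (2022) allow irrelevant variables. In all of these, the parents of every relevant variable are observed. Theorem 1 has no such requirement.

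The closest work learns maximin values online. Lim et al. (2013) treat transitions that are either stochastic or adversarial within known sets. For $S$ states and $A$ actions, Tian et al. (2021) obtain regret $\tilde O(H^2(SAT^2)^{1/3})$, and Appel and Kosoy (2025) obtain $\tilde O(H\sqrt{S^3AT})$. The goal of competing with every valid imprecise model, and the use of bets to test such models, both appear in the latter paper. These tabular results allow a separate uncertainty set at each state, but in our setting $S=2^n$. Appel and Kosoy also give a general bound in terms of a decision-estimation coefficient, which they evaluate for tabular and linear classes. To our knowledge, Theorem 1 is the first maximin regret bound for factored imprecise models that is polynomial in the number of variables. Theorem 3 shows that its existence depends on how the local uncertainties are combined.

We borrow several techniques. Repairing one coordinate at a time comes from monotonicity testing (Goldreich et al., 2000), and the contraction step in Lemma 4 is the argument of Crandall and Tartar (1980). Algorithm 1 combines importance-weighted exponential weights (Auer et al., 2002) with side observations and implicit exploration (Kocák et al., 2014), a bonus for high-value models (Zhang, 2022), fixed share (Herbster and Warmuth, 1998), and a growing hypothesis set (Mourtada and Maillard, 2017). The debts in Algorithm 2 are the cumulative sums of Page (1954).

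## 6 Conclusion

In a finite-horizon FMDP with Boolean variables, an unaware agent can learn to collect all the return that its valid local claims guarantee. For claims of fixed depth this takes polynomially many episodes, whatever remains hidden and whenever discoveries occur. The corresponding product value cannot be learned in this way.

Three questions remain. We have not determined which benchmarks between the secured and product values are learnable. Our proof of Lemma 4 is specific to Boolean variables. And we do not know whether $\sqrt T$ regret is possible with one planning call per episode.

## Technical Supplement

### A Proofs for Section 2

**Proof of Lemma 1.** Condition also on the current full state $s$. By (1), the variable of $\ell$ is then independent of the history and of the other next values. So $\ell$ has probability $P(\ell\mid s,a)\ge\tau$. Now average over $s$. ∎

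**Proof of Lemma 2.** If $\theta$ holds, the distribution of $x_{h+1}$ given the agent's history lies in $\mathcal Q(\tau(x_h,a_h))$. The first statement follows by backward induction.

For the converse, let $q_{h,x,a}$ attain the minimum in (3). Use as hidden variables a clock and a table with one entry for each $(h,x,a)$. At the start of each episode, draw the entries independently from the distributions $q_{h,x,a}$, and then hold them fixed. At step $h$, the observed variables copy entry $(h,x_h,a_h)$.

Transitions are deterministic, so (1) holds. Each step reads an unread entry, so $x_{h+1}$ has distribution $q_{h,x_h,a_h}$ given the agent's history. Hence $\theta$ holds, and backward induction bounds every agent's expected return by $V^\theta(x_0)$. ∎

**Proof of Lemma 3.** A conditional probability given some of the other variables is an average of conditional probabilities given all of them. Also, the bounds (2) can only rise as awareness grows. So the marginal on the old variables of a distribution in the new set $\mathcal Q$ lies in the old set $\mathcal Q$. Since the action set only grows, backward induction proves the first statement.

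For the second, $V_h(x)$ depends on $x$ only through the bounds (2), and hence only through $x[U]$. Thus $f=\omega_{h+1}x'[Y]+V_{h+1}(x')$ is a function of $x'[U]$ with values in $[0,1]$.

Fix $s$, $a$ and $q\in\mathcal Q(\tau(s,a))$. Generate the variables of $U$ one at a time under both $q$ and $P(\cdot\mid s,a)$. In both cases, the conditional probability of $X=1$ lies in $[\tau_{X=1},1-\tau_{X=0}]$. The two can therefore be coupled to disagree with probability at most

$$\Delta(s,a)=\sum_{X\in U}(1-\tau_{X=1}-\tau_{X=0}).$$

Hence $V_h(s[\mathcal X^t])\ge\mathbb E_{P(\cdot\mid s,a)}f-\Delta(s,a)$ for every $a\in A^t$. Sum this inequality along $\pi$. ∎

### B Proof of Lemma 4

Fix a variable $X$ and write $\tau_1=\tau_{X=1}$ and $\tau_0=\tau_{X=0}$. Define an operator $\Phi_X$ on nonnegative functions on the cube. It acts separately on each pair of points that differ only in $X$. If their masses are $u_0,u_1$ and $u=u_0+u_1$, the new masses are

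$$u_1'=\operatorname{median}\{\tau_1u,\ u_1,\ (1-\tau_0)u\},\qquad u_0'=\operatorname{median}\{\tau_0u,\ u_0,\ (1-\tau_1)u\}.$$

Then $u_0'+u_1'=u$. Since $\tau_0+\tau_1\le1$, the distribution $\Phi_Xq$ satisfies both constraints on $X$. Its total variation distance from $q$ is $e_{X=1}(q)+e_{X=0}(q)$.

The formulas show that $\Phi_X$ is positively homogeneous and order preserving. Let $f\vee g$ be the pointwise maximum of nonnegative functions $f$ and $g$. Both $\Phi_Xf$ and $\Phi_Xg$ are at most $\Phi_X(f\vee g)$, and $\Phi_X$ preserves mass. Therefore

$$\sum(\Phi_Xf-\Phi_Xg)_+\le\sum\big(\Phi_X(f\vee g)-\Phi_Xg\big)=\sum(f-g)_+. \tag{9}$$

Let $\ell$ be a literal on a different variable. Regard the restrictions $q_\ell$ and $q_{\bar\ell}$ of $q$ to the two half-cubes as functions of the remaining variables. Then

$$e_\ell(q)=\sum\big(\tau_\ell\,q_{\bar\ell}-(1-\tau_\ell)\,q_\ell\big)_+ .$$

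The operator $\Phi_X$ acts on each half-cube separately. By homogeneity and (9), $e_\ell(\Phi_Xq)\le e_\ell(q)$.

Now apply the operators once each, in any order. No step increases the violations of another variable. So the final distribution lies in $\mathcal Q(\tau)$, and the total distance moved is at most $\sum_\ell e_\ell(q)$.

For $f$ with values in $[0,1]$, it follows that

$$\min_{q\in\mathcal Q(\tau)}\mathbb E_qf=\min_q\Big[\mathbb E_qf+\sum_\ell e_\ell(q)\Big],$$

where the second minimum is over all distributions. Finally, $e_\ell(q)=\max_{w_\ell}\mathbb E_q[w_\ell\,(\tau_\ell-\ell)]$. The resulting objective is affine in each of $q$ and $w$, and both range over compact convex sets. The minimax theorem gives (4). ∎

### C Proof of Theorem 1

Round the thresholds of $\theta^*$ down to the grid. The theory still holds, and by (5) the total loss in value is at most $RH$. From now on $\theta^*$ denotes the rounded theory.

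Let $\mathcal F_t$ be the agent's history just before it draws $\hat\theta$ in episode $t$, including its awareness and $x_{t,0}$. We omit the argument $x_{t,0}$ from values.

**Step 1: the comparator scores well.** Suppose $t\in I$. The coefficients of the $Z_j$ in (8) are determined by $\mathcal F_t$ and $\hat\theta$. If $\theta^*_j\ge\hat\theta_j$, the claim $(j,\hat\theta_j)$ holds. By (7),

$$\mathbb E[g_t(\theta^*|_t)\mid\mathcal F_t]\ge V^{\theta^*|_t}. \tag{10}$$

**Step 2: the average score is not much above the return.** Put $S_t=\sum_j1/(F_j+\xi_t)$. For each slot, $\Pr[F_j\le u\mid\mathcal F_t]\le u$. Indeed, if $v$ is the least grid value with $\nu_t\{\theta_j\ge v\}\le u$, the event in question is $\hat\theta_j\ge v$. If there is no such value, the event is empty. Hence

$$\mathbb E[S_t\mid\mathcal F_t]\le N_t\int_0^1\frac{du}{u+\xi_t}=N_t\ln(1+1/\xi_t). \tag{11}$$

Write $\langle\cdot\rangle$ for the average over $\theta\sim\nu_t$, with the episode's outcome fixed. By (6),

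$$\langle g_t\rangle=\langle V^\theta\rangle-\sum_jZ_j+\xi_t\sum_j\frac{Z_j}{F_j+\xi_t}\le\langle V^\theta\rangle-V^{\hat\theta}+G_t+\xi_tHS_t .$$

By Cauchy–Schwarz and (6),

$$\langle g_t^2\rangle\le2+2\Big(\sum_j|Z_j|\Big)\sum_j\frac{|Z_j|F_j}{(F_j+\xi_t)^2}\le2+4n_tH^2S_t .$$

We have $\mathbb E[V^{\hat\theta}\mid\mathcal F_t]=\langle V^\theta\rangle$, $\ \xi_tH=4n_tH^2\eta_t$ and $1/\xi_t\le\sqrt{NT}$. Together with (11), these give

$$\mathbb E\big[\langle g_t\rangle+\eta_t\langle g_t^2\rangle-G_t\mid\mathcal F_t\big]\le\frac1{\sqrt T}+4H\sqrt{\frac{nN}T}\,\ln\big(1+\sqrt{NT}\big). \tag{12}$$

**Step 3: the weights track the comparator.** Let $\phi_t=-\ln\nu_t(\theta^*|_t)$ and $\tilde\phi_t=-\ln\tilde\nu_t(\theta^*|_t)\ge0$. By (6), $|\eta_tg_t|\le\eta_t+\frac12\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$g_t(\theta^*|_t)=\frac{\phi_t-\tilde\phi_t+\ln\langle e^{\eta_tg_t}\rangle}{\eta_t}\le\frac{\phi_t-\tilde\phi_t}{\eta_t}+\langle g_t\rangle+\eta_t\langle g_t^2\rangle. \tag{13}$$

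Because $\prod_{i\ge1}(1-(i+1)^{-2})=\frac12$, the prior probability of $\theta^*|_T$ is at least $\frac12((N+1)^2T)^{-R}$. Also $\nu_t\ge\nu^0/T$. Therefore

$$0\le\phi_t\le L:=\ln(2T)+R\ln\big((N+1)^2T\big).$$

Let $c_t$ be minus the logarithm of the prior probability of the thresholds that $\theta^*$ assigns to the slots added after episode $t$. Then $\sum_tc_t\le L$. Steps 4 and 1 of the algorithm give $\phi_{t+1}\le\tilde\phi_t+2/T+c_t$.

The sequence $1/\eta_t$ is nondecreasing. For $I=[t_0,t_1]$, summation by parts yields

$$\sum_{t\in I}\frac{\phi_t-\tilde\phi_t}{\eta_t}\le\frac{\phi_{t_0}}{\eta_{t_0}}+\sum_{t=t_0+1}^{t_1}\phi_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)+\frac{2+L}{\eta_T}\le\frac{2L+2}{\eta_T}.$$

Sum (13) over $I$ and take expectations. Since $I$ is predictable, (10) and (12) apply term by term. Including the rounding loss, the regret is at most

$$RH+\sqrt T+4H\sqrt{nNT}\,\Big(L+1+\ln\big(1+\sqrt{NT}\big)\Big).\qquad∎$$

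### D Proof of Theorem 2

For $j=(c,a,\ell)$, let $\tau^*_j$ be the minimum of $P(\ell\mid s,a)$ over states satisfying $c$. Every true theory has $\theta^*_j\le\tau^*_j$.

Consider a step at which slot $j$ is charged with stake $w$. Condition on the past, the current full state and the next values of the other variables. This determines $w$. By (1) and Hoeffding's lemma,

$$\mathbb E\exp\big(8\varepsilon w(\tau^*_j-\varepsilon-\ell)\big)\le\exp(8\varepsilon^2w^2-8\varepsilon^2w)\le1 .$$

By Ville's inequality for nonnegative supermartingales, the running sum of the terms $w(\tau_j^*-\varepsilon-\ell)$, started at a given episode, ever exceeds $\Lambda_j$ with probability at most $e^{-8\varepsilon\Lambda_j}$. Take a union bound over slots and starting episodes. With probability at least $1-\delta$, no such sum exceeds its limit. Assume this event.

A positive debt $D_j$ equals the sum of $Z_j-\varepsilon W_j$ over a run of episodes in which $\theta_j$ had its current value. If that value is at most $\tau^*_j$, the debt is at most one of the sums above, so $\theta_j$ is not lowered. Hence $\theta_j\ge\tau_j^*-\varepsilon$ at all times. By monotonicity and (5), the theory followed in episode $t$ has value at least $V^{\theta^*|_t}-2nH\varepsilon$.

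A threshold of zero receives no positive charges, so each slot is reset at most $1/\varepsilon$ times. Its debt never exceeds $\Lambda_j+H$. Therefore the sum of $Z_j-\varepsilon W_j$ over any interval is at most $(1+1/\varepsilon)(\Lambda_j+H)$. Finally, $\sum_jW_j\le2nH$ in every episode. Summing (6) over $I$ completes the proof. ∎

### E Proof of Corollary 1

Let $t_0$ be the first episode in which all $k$ items are known, or $T+1$ if there is none. By a Chernoff bound, the probability that the expert uses all $m$ utterances and leaves an item unknown is at most

$$\Pr[\mathrm{Bin}(m,p)<k]\le e^{-mp/8}\le1/T.$$

This event contributes at most one to the expected total shortfall.

Outside this event, the utterances divide the episodes before $t_0$ into at most $m$ runs. A run of length $r$ has shortfall at most $\beta r+\mu$. This is immediate if $r\le\mu$. Otherwise its first $r-1$ episodes did not prompt the expert to speak, and its last episode adds at most one. So the shortfall before $t_0$ is at most $\beta(t_0-1)+m\mu$.

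From $t_0$ onward, Lemma 3 gives $V^\theta\ge V_{\pi_+}-\alpha$. Apply Lemma 1 and Theorem 1 to the predictable interval $[t_0,T]$. ∎

### F Proofs for Section 4

Both constructions use the same layout. The actions are $0$ and $1$. Clock variables $K_0,\dots,K_H$ form a shift register, with $K_h=1$ exactly at time $h$.

Every other variable starts at zero and *fires* at one time $h$. Its value at time $h$ is given by a stated rule, and at all other times it keeps its previous value. A rule that tests $r\ge1$ variables thus gives a tree of depth at most $r+1$.

Variables $\sigma_1,\dots,\sigma_m$ fire at times $1,\dots,m$ and record the first $m$ actions. Later actions have no effect. The variable $Y$ fires at time $H$, and $\omega_H=1$. Parities are computed by binary trees of variables that fire in succession. Members of each family are indexed by a secret $z\in\{0,1\}^m$.

**Proof of Theorem 3.** Define $\lambda\in(0,1)$ by $\lambda^{m/4}=3/4$. For an array $v=(v_{j,b})$ of bits, with $1\le j\le m$ and $b\in\{0,1\}$, put

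$$\chi_\sigma(v)=\prod_j(-1)^{v_{j,\sigma_j}}.$$

Let $r$ be the number of positions at which $\sigma$ and $z$ agree. Set $\kappa=\lambda^{3m/4-r}$ if $r\le3m/4$, and $\kappa=0$ otherwise. In both cases $0\le\kappa\le1$.

*Hidden variables.* At time $m+1$, there fire $2m$ fair bits and one bit $D$ with $\Pr[D=1]=(1+\kappa)/2$. At time $m+2$, an array $E$ copies the fair bits, except that $E_{1,\sigma_1}$ is set so that the entries $E_{j,\sigma_j}$ have parity $D$. Relative to the uniform distribution, $E$ has density $1-\kappa\chi_\sigma$. All other variables are observed.

*Observed variables.* At time $m+3$, each coin $C_{j,z_j}$ copies $E_{j,z_j}$ with probability $(1+\lambda)/2$ and negates it otherwise. Each coin $C_{j,1-z_j}$ copies its entry exactly. Subsequent variables select the coins $C_{j,\sigma_j}$ and compute their parity, so that $Y=1$ exactly when $\chi_\sigma(C)=1$. Each of these deterministic rules makes two tests. There are no synchronic arcs.

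*The theory.* Let $\theta$ state all the deterministic behaviour of the observed variables, apart from the firing of the coins. Let it also state that, on firing, each $C_{j,z_j}$ takes each value with probability at least $(1-\lambda)/2$. This theory is true, and has depth 3 and size $O(m)$.

If the agent enters $\sigma=z$, every permitted product distribution has $|\mathbb E\chi_z(C)|\le\lambda^m$. Hence

$$\bar V^\theta\ge\frac{1-\lambda^m}2=\frac{175}{512}.$$

*Indistinguishability.* The noisy copying preserves the uniform distribution and multiplies the coefficient of $\chi_\sigma$ by $\lambda^r$. So whenever $r\le3m/4$, the array $C$ has density $1-\frac{27}{64}\chi_\sigma$. This does not depend on $z$, and it gives expected return $148/512$. All other observations are functions of $\sigma$ and $C$ that do not involve $z$.

Run the agent in a reference process that uses this density in every episode, and draw $z$ uniformly and independently. By Hoeffding's inequality, the probability that some episode has $r>3m/4$ is at most $Te^{-m/8}\le1/1000$. The real and reference processes can be coupled to agree until that happens. Averaged over $z$, the expected regret is therefore at least

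$$T\Big(\frac{175-148}{512}-\frac1{1000}\Big)\ge\frac T{20}.\qquad∎$$

**Proof of Theorem 4.** Positions are taken modulo $m$, and $[\cdot]$ denotes an indicator. Write $y_j=[\sigma_j=z_j]$.

*Coins.* Variables $C_j^0$ and $C_j^1$ fire at time $m+1$. The coins $c_j:=C_j^{z_j}$ are independent and fair. The other coins have these as synchronic parents. If $\sigma=z$, they are zero. If $\sigma\ne z$, consider the equations

$$c_j=u_{j+1}\oplus y_ju_j\qquad(j=1,\dots,m).$$

They have a unique solution $u$, found by starting at a position with $y_j=0$ and going round the cycle. Thus $u$ is uniform. Set $C_j^{1-z_j}=u_{j+1}\oplus(1-y_j)u_j$.

*The remaining variables.* For each position $k$, bit $b$ and $1\le i\le m$, a variable $M^b_{k,i}$ fires at time $m+1+i$ according to

$$M^b_{k,1}=[\sigma_k\ne b]\,C^b_k,\qquad M^b_{k,i+1}=[\sigma_k\ne b]\,c_{k+i}\oplus y_{k+i}\,M^b_{k,i}.$$

Then the variables $J_k=c_k\oplus M^{z_k}_{k,m}$ fire, and a parity tree computes $Y=\bigoplus_kJ_k$.

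Let $U$ contain every variable except the $C_j^{1-z_j}$ and the $M_{k,i}^{1-z_k}$. Each rule for a variable in $U$ tests at most four variables, all in $U$ and all at the previous time. This gives the stated structure.

*The correct guess.* If $\sigma=z$, every $M^{z_k}_{k,i}$ is zero. Hence $Y=\bigoplus_kc_k$ is fair, and $V_{\pi_+}\ge1/2$.

*Every other guess.* If $\sigma\ne z$, then for both values of $b$ we have $C_j^b=u_{j+1}\oplus[\sigma_j=b]u_j$. Induction on $i$ gives $M^b_{k,i}=[\sigma_k\ne b]\,u_{k+i}$. Consequently

$$J_k=u_{k+1}\oplus y_ku_k\oplus(1-y_k)u_k=u_{k+1}\oplus u_k,$$

and so $Y=0$. The whole trajectory is thus a function of $\sigma$ and the uniform vector $u$, and this function does not involve $z$.

Use that trajectory distribution in every episode as a reference process, and draw $z$ uniformly and independently. The agent guesses $z$ within $T$ episodes with probability at most $T2^{-m}\le1/4$. Until it does, the real and reference processes can be coupled to agree, and every return is zero. Averaged over $z$, the expected total return is at most $T/4$, so the expected regret is at least $T/4$. ∎
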